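\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbb{E}_{\mathrm{alg}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{On exponential convergence of TD(0): Speed limits along a trajectory
and a centered variant that attains them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
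We study how fast centering can make TD(0) with linear function approximation
converge along a single trajectory. Our benchmark is the \emph{noise floor}: the
size of the best weighted average of the TD noise, with weights tuned to the
unknown process. We give a centered variant of TD(0) that reaches this floor on
every stationary ergodic trajectory, up to absolute constants in the error and in
the sample size. It uses no knowledge of the mixing rate, the noise spectrum or
the feature covariance, and each epoch takes nearly linear time. For every noise
spectrum we prove a matching lower bound against all algorithms that tolerate
small perturbations of the rewards. We then ask when convergence can be
exponential in the number $n$ of samples. On a finite chain this is possible if
and only if the TD noise is a coboundary. On geometrically mixing chains with
general state spaces, the rates are $n^{-1/2},n^{-3/2},n^{-5/2},\dots$, and none
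can be improved. On analytic limit cycles our algorithm converges exponentially
for most rotation numbers, while no algorithm that is linear in the rewards beats
$e^{-C\sqrt n}$.
\end{abstract}

\section{Introduction}
Policy evaluation is the task of estimating the discounted value function of a
fixed policy in a Markov decision process. When the state space is large, the
value of a state $s$ is approximated by $\theta\tr\phi(s)$ for a feature vector
$\phi(s)\in\R^d$. The parameter $\theta$ must be learned from the features
$\phi_t=\phi(s_t)$ and rewards $r_t$ seen along one trajectory.

\textbf{Temporal difference learning} does this with the TD(0) recursion
\begin{equation}\label{eq:td}
\theta_{t+1}=\theta_t+\gamma_t f_t(\theta_t),\qquad
f_t(\theta):=\big(r_t+\beta\theta\tr\phi_{t+1}-\theta\tr\phi_t\big)\phi_t,
\end{equation}
where $\beta\in[0,1)$ is the discount factor. Under standard conditions the
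iterates converge to the root $\theta^*$ of the stationary mean
$F(\theta)=\E f_t(\theta)$ \cite{TVR}. We call $\xi_t:=f_t(\theta^*)$ the
\emph{TD noise}, and write
$\Gamma:=\lim_n n^{-1}\mathrm{Cov}(\sum_{t<n}\xi_t)$ when the limit exists.

\paragraph{Centering and exponential convergence.}
Korda and Prashanth \cite{KP} brought the control variate of SVRG \cite{JZ} into
TD(0). Their algorithm, CTD, replaces $f_t(\theta)$ by
$f_t(\theta)-f_t(\bar\theta)+\hat F(\bar\theta)$, where $\bar\theta$ is an earlier
iterate and the centering term $\hat F(\bar\theta)$ is a sample mean. They stated
that CTD converges exponentially whenever the chain mixes geometrically. That
statement is too strong \cite{NS,Dalal}: the iterates contract only until they
reach the error of the centering term \cite{Xu}. Later work has therefore aimed at
geometric convergence to the fixed point of a stored data set, or at the rate
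$\sqrt{\Tr\Gamma/n}$. This leaves the original question open. How small can the
error of the centering term be made, and when is exponential convergence to
$\theta^*$ possible?

The rate $\sqrt{\Tr\Gamma/n}$ gives no answer when $\Gamma$ is infinite or zero.
The first case arises under slow mixing. The second arises when the noise
telescopes, and when a deterministic system settles on a periodic or smooth
quasi-periodic orbit.

\paragraph{Our work.}
We keep the CTD update and change the way the centering term is computed. The aim
is to match
\begin{equation}\label{eq:floor-intro}
\eps_m:=\min\Big\{\Big(\E\Big\|\sum_{i<m}w_i\xi_i\Big\|^2\Big)^{1/2}:\
w_i\ge0,\ \sum_{i<m} w_i=1\Big\},
\end{equation}
the accuracy of an oracle that knows the law of the noise and averages it in the
best way.

\medskip
\noindent\textbf{\textit{There are two obstacles.}}\\
\textbf{(1)} The best weights depend on the fine structure of the noise spectrum.
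We assume no mixing rate, so we cannot estimate the spectrum to any prescribed
accuracy.\\
\textbf{(2)} The noise is not observed, because $\theta^*$ is unknown. We see it
only together with a multiplicative perturbation whose spectrum may be quite
different.

We handle the first obstacle by fitting weights that make the moving average of
the data nearly constant. The symmetry of a Hankel matrix forces any two such fits
to give nearly the same constant. This argument is deterministic, so it holds at
all $\theta$ at once. Repeated centering then removes the second obstacle.

\paragraph{Our contributions} are the following.\\
\textbf{(1) \textit{Adaptive centering.}} On every stationary ergodic trajectory,
after a burn-in, our algorithm ACTD has error at most $15\,\eps_{n/4}$ plus
exponentially small terms (Theorem~\ref{thm:main}). Its step size is $n^{-1/2}$,
and it has no problem-dependent parameters.\\
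\textbf{(2) \textit{Optimality for every spectrum.}} The same result holds with
signed weights in \eqref{eq:floor-intro}. No stable algorithm can guarantee an
error below the resulting floor, even if it is nonlinear and knows the spectrum
(Theorem~\ref{thm:lower}).\\
\textbf{(3) \textit{Mixing chains.}} Under geometric mixing and nonzero noise, the
floor has order $n^{-k-1/2}$ for an integer $k\ge0$. For each $k$ this rate is
unimprovable by any algorithm (Theorem~\ref{thm:rates}).\\
\textbf{(4) \textit{Exponential convergence.}} ACTD converges exponentially on
analytic limit cycles with most rotation numbers. No choice of step sizes or
averaging weights made in advance can achieve this (Theorem~\ref{thm:torus}). On
finite chains, exponential convergence is possible exactly when $\Gamma=0$, and a
second centering rule attains it (Theorem~\ref{thm:finite}).

\paragraph{Related work.}
Geometric convergence to the fixed point of a stored data set is proved in
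\cite{Du,MOP}. That fixed point is the LSTD estimate \cite{BB}. Its distance to
$\theta^*$ can be of order $1/n$ even when $\Gamma=0$
(Section~\ref{sec:examples}). For sampled data, finite-time bounds for averaged and
variance-reduced TD appear in \cite{Xu,LLP,Mou,Samsonov,LO}, and local minimax
lower bounds in \cite{LLP,Mou}. These works assume independent samples or fast
mixing, and their bounds decay no faster than $1/n$ in the presence of noise. For
stochastic approximation driven by sinusoids, Lauand and Meyn \cite{LM} obtain
errors of order $n^{-2+\delta}$.

Several of our tools come from outside reinforcement learning. The variance of the
best linear estimator of the mean of a process with \emph{known} spectrum is
classical, including the exponents $k+1/2$ \cite{GS,Adenstedt}. Fixed smooth
tapers give superpolynomial or stretched exponential convergence of
quasi-periodic averages \cite{DY,TL}. The closest algorithm to our centering rule
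is that of Ruth and Bindel \cite{RB}, who fit a filter by least squares to compute
Birkhoff averages of symplectic maps. The device of commuting a fitted filter with
an oracle filter comes from adaptive denoising in white noise; see Juditsky and
Nemirovski \cite{JN}. We are not aware of an earlier method that competes with the
best weighted average on an arbitrary stationary process.

\section{TD(0) with Linear Approximation}\label{sec:background}
The learner observes $n$ transitions, that is, $\phi_0,\dots,\phi_n$ and
$r_0,\dots,r_{n-1}$. Unless stated otherwise it does not see the states. The norm
$\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

\subsection{Assumptions}
\begin{itemize}
\item[\textbf{(A1)}] \textbf{\textit{Stationarity}}: The sequence
$(\phi_t,r_t)_{t\ge0}$ is stationary and $\E r_0^2<\infty$.
\item[\textbf{(A2)}] \textbf{\textit{Bounded features}}: $\|\phi_t\|\le1$.
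\item[\textbf{(A3)}] \textbf{\textit{Linear independence}}: The smallest
eigenvalue $\mu$ of $\E\phi_0\phi_0\tr$ is positive.
\end{itemize}
We assume neither the Markov property nor a mixing rate. Put
\[
A_t:=\phi_t(\phi_t-\beta\phi_{t+1})\tr,\qquad A:=\E A_t,\qquad
\lambda:=(1-\beta)\mu .
\]
Then $\|A_t\|\le2$. Stationarity and the Cauchy--Schwarz inequality give
$x\tr Ax\ge\lambda\|x\|^2$ for all $x$. Hence $\theta^*$ is unique, and
\begin{equation}\label{eq:basic}
f_t(\theta)=\xi_t-A_t(\theta-\theta^*),\quad F(\theta)=-A(\theta-\theta^*),\quad
\lambda\|\theta-\theta^*\|\le\|F(\theta)\|\le2\|\theta-\theta^*\|.
\end{equation}
We mostly measure the error by $\|F(\theta)\|$, which has the same scale as the
noise.

\subsection{The noise floor}
For $L\ge1$ let $\W_m(L):=\{w\in\R^m:\sum_iw_i=1,\ \sum_i|w_i|\le L\}$, with
indices starting at $0$. The \emph{noise floor} is
\[
\eps_m(L):=\min_{w\in\W_m(L)}\Big(\E\Big\|\sum_{i<m}w_i\xi_i\Big\|^2\Big)^{1/2}.
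\]
Thus $\eps_m(1)$ is the quantity \eqref{eq:floor-intro}. Let
$R_j:=\E\,\xi_0\tr\xi_{|j|}$ and $\sigma^2:=R_0$. The \emph{spectral measure} of
the noise is the symmetric measure $\nu$ on $[-\pi,\pi]$ with
$R_j=\int e^{\ii j\omega}\nu(d\omega)$. Writing $W(z):=\sum_iw_iz^i$, we have
\begin{equation}\label{eq:spectral}
\E\Big\|\sum_iw_i\xi_i\Big\|^2=\int|W(e^{\ii\omega})|^2\,\nu(d\omega).
\end{equation}

\section{TD(0) with Adaptive Centering (ACTD)}\label{sec:actd}
Let $n=4m$ and $p=2m$. Fix a constant $L\ge1$. The default is $L=1$; larger values
are needed only for the comparison in Section~\ref{sec:opt}.

\paragraph{The centering rule.}
We define an estimate $M(y)$ of the mean of a scalar sequence
$y=(y_0,\dots,y_{n-1})$. Set $M(0)=0$. For $y\ne0$ let
$H=(y_{i+j})_{0\le i,j<p}$ be its Hankel matrix. The entries of $Hv$ are the moving
averages of $y$ with weights $v$. For $\kappa>0$ let $(v_\kappa,c_\kappa)$ solve
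\begin{equation}\label{eq:ridge}
\min\big\{\|Hv-c\one\|^2+\kappa\|v\|^2:\ v\in\R^p,\ \one\tr v=1,\ c\in\R\big\}.
\end{equation}
Call $\kappa$ \emph{admissible} if $\|v_\kappa\|^2\le2L^2/m$. Consider the grid
\[
\kappa_j:=2^{-j}p\|y\|^2,\qquad 0\le j\le J:=2n+\lceil4\log_2(2L)\rceil .
\]
The value $\kappa_0$ is always admissible (Lemma~\ref{lem:rule}). If $\kappa_J$ is
admissible, take $\kappa=\kappa_J$. Otherwise use bisection to find $j$ such that
$\kappa_j$ is admissible and $\kappa_{j+1}$ is not, and take $\kappa=\kappa_j$.
Return $M(y):=c_\kappa$.

The centering term $\hat F(\theta)\in\R^d$ is obtained by applying $M$ to each
coordinate of $f_0(\theta),\dots,f_{n-1}(\theta)$.

\paragraph{The epochs.}
Start from a deterministic $\bar\theta^{(0)}$. In epoch $k$, compute
$\hat F(\bar\theta^{(k)})$, set $\theta_0=\bar\theta^{(k)}$, and for
$j=0,\dots,n-1$ update
\begin{equation}\label{eq:actd}
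\theta_{j+1}=\theta_j+\frac1{\sqrt n}\Big(f_{i_j}(\theta_j)
-f_{i_j}(\bar\theta^{(k)})+\hat F(\bar\theta^{(k)})\Big).
\end{equation}
The indices $i_j$ are independent and uniform on $\{0,\dots,n-1\}$. Then set
$\bar\theta^{(k+1)}:=n^{-1}\sum_{j<n}\theta_j$. All epochs use the same $n$ stored
transitions. On a growing trajectory one reruns the method whenever $n$ doubles.
We write $\Ea$ for expectation over the indices, with the data held fixed.

\subsection{Finite time bound}
For a sequence $x$ put $\rms(x):=(n^{-1}\sum_{t<n}\|x_t\|^2)^{1/2}$. Let
$\bar A_t:=m^{-1}\sum_{i<m}A_{t+i}$ and $\hat A:=n^{-1}\sum_{t<n}A_t$, and define
\[
[\xi]_w^2:=\frac1{3m}\sum_{t<3m}\Big\|\sum_{i<m}w_i\xi_{t+i}\Big\|^2,\qquad
\Delta^2:=\|\hat A-A\|^2+\frac1{3m}\sum_{t<3m}\|\bar A_t-A\|^2 .
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $n\ge900/\lambda^2$. Let $\G$ be the condition
$\Delta\le\lambda/(40L^2)$.

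\noindent\textbf{(i) Every trajectory.} For any data that satisfy (A2) and $\G$,
however they were generated, and every $K\ge0$,
\[
\big(\Ea\|F(\bar\theta^{(K)})\|^2\big)^{1/2}\le
15L\min_{w\in\W_m(L)}[\xi]_w+2^{-K}\|F(\bar\theta^{(0)})\|+3\cdot2^{-n}\rms(\xi).
\]
\textbf{(ii) Stationary trajectories.} If the data follow the law in (A1), then
\[
\big(\E\big[\|F(\bar\theta^{(K)})\|^2\,1_\G\big]\big)^{1/2}\le
15L\,\eps_{n/4}(L)+2^{-K}\|F(\bar\theta^{(0)})\|+3\cdot2^{-n}\sigma,
\]
and $\Prob(\G^c)\le3200L^4\lambda^{-2}\,\E\|\bar A_0-A\|^2$. If the process is
ergodic, then almost surely $\G$ holds for all large $n$.

\noindent\textbf{(iii) Cost.} An epoch takes $O(dn\log^3n)$ operations in exact
arithmetic.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf-main}. \end{proof}

\begin{remark}
The dependence in the data affects the bound only through the floor and the
burn-in condition $\G$. For a uniformly ergodic chain,
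$\E\|\bar A_0-A\|^2=O(t_{\rm mix}/m)$, so the burn-in has order
$t_{\rm mix}/\lambda^2$. If the chain does not start in stationarity, one can
discard an initial segment. Probabilities then change by at most the total
variation distance to stationarity at the end of that segment.
\end{remark}

\subsection{Optimality}\label{sec:opt}
Let $\nu$ be any finite symmetric measure on $[-\pi,\pi]$. The \emph{Gaussian
problem} for $\nu$ has $d=1$, $\phi_t\equiv1$ and $r_t=c+\zeta_t$. Here $c\in\R$ is
unknown and $\zeta$ is a centered stationary Gaussian process with spectral
measure $\nu$. In this problem $\xi=\zeta$ and $F(\theta)=c-(1-\beta)\theta$. By
\eqref{eq:spectral}, it has the same floor as every other problem with spectral
measure $\nu$.

\begin{theorem}\label{thm:lower}
Let $\eps,\Lambda>0$. Consider any algorithm for the Gaussian problem; it may be
nonlinear, randomized, and designed for $\nu$. Suppose that for all $c\in\R$ and
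$e\in\R^n$, its output $\hat\theta$ on the perturbed rewards $(r_t+e_t)_{t<n}$
satisfies
\begin{equation}\label{eq:stable}
\big(\E|F(\hat\theta)|^2\big)^{1/2}\le\eps+\Lambda\|e\|_\infty .
\end{equation}
Then $5\Lambda\ge1$ and $\eps\ge\eps_n(5\Lambda)/5$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf-lower}. \end{proof}

\begin{remark}
Condition \eqref{eq:stable} says that rounding errors in the rewards are amplified
by at most $\Lambda$. We call such algorithms \emph{stable}. ACTD is stable with
$\Lambda=15L^2+1$, by Theorem~\ref{thm:main}(i). Suppose that a stable algorithm
built for $\nu$ reaches accuracy $\eps$ from $n$ samples. Then for ACTD with
$L=5\Lambda$ and $4n$ samples, the leading term in Theorem~\ref{thm:main}(ii) is at
most $375\Lambda\eps$. This holds on every problem with spectral measure $\nu$,
although ACTD does not know $\nu$.
\end{remark}

\section{When is Convergence Exponential?}\label{sec:rates}
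\subsection{General state spaces}
With $K=n$ epochs, ACTD inherits each of the following upper bounds on the floor,
up to terms of order $2^{-n}$.

\begin{theorem}\label{thm:rates}
Assume (A1)--(A3) and fix $L\ge1$.

\noindent\textbf{(i) Power laws.} If $\nu([-x,x])\asymp x^{2a}$ as $x\downarrow0$
for some $a>0$, then $\eps_m(L)\asymp m^{-a}$.

\noindent\textbf{(ii) Geometric mixing.} Suppose that $R_j$ decays geometrically
and $\sigma>0$. Then $\eps_m(L)\asymp m^{-k-1/2}$ for an integer $k\ge0$, which we
call the order of the noise. The order is $0$ exactly when $\Gamma\neq0$. Moreover,
for all $m$,
\[
\eps_m(L)^2\le\frac{2\Tr\Gamma}{m}+\frac{16}{m^3}\sum_{j\ge1}j^2|R_j| .
\]
\textbf{(iii) These rates cannot be improved.} For all $k\ge0$ and $n\ge1$ there
are two problems with $|r_t|\le1$ and noise of order $k$, on a Markov chain that
is exactly stationary after $k+1$ steps, with the following property. Every
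algorithm, stable or not, has
$(\E|F(\hat\theta)|^2)^{1/2}\ge2^{-k}n^{-k-1/2}/18$ on one of them.

\noindent\textbf{(iv) Exponential floors.} If $\nu((-x,x))=0$ for some
$x\in(0,\pi]$, then
$\eps_m(L)\le\sigma2^{-\lfloor m/\lceil2\pi/x\rceil\rfloor}$. On the other hand, if
some coordinate of $\xi_t$ has a positive error of linear prediction from its
infinite past, then $\eps_m(L)^{1/m}\to1$.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf-rates}. \end{proof}

\begin{remark}
Fast mixing was proposed in \cite{KP} as the condition for exponential
convergence. By part (ii), it forces a polynomial floor unless the noise vanishes.
By part (iv), an exponential floor requires perfectly predictable noise.
\end{remark}

\subsection{Deterministic dynamics}
Let $s_t=s_0+t\alpha$ on the torus $\Tor^D=\R^D/\mathbb Z^D$, where
$1,\alpha_1,\dots,\alpha_D$ are rationally independent. The stationary law is
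uniform. The case $D=1$ describes a limit cycle of a flow observed at equally
spaced times, with $s_t$ its phase. Let
\[
h_m:=\max_{s\in\Tor^D}\ \min_{0\le i<m}\|s-i\alpha\|_\infty .
\]
The learner knows neither $\alpha$ nor $D$, nor that the system is deterministic.

Call an algorithm \emph{linear} if, when $\phi_t\equiv1$, its output satisfies
$(1-\beta)\hat\theta=a+\sum_{t<n}w_tr_t$. Here $(a,w)$ is an integrable random
vector, independent of the data, whose law does not depend on the rewards or the
dynamics. This class contains TD(0) with any step sizes and iterate averaging fixed
in advance, LSTD with any fixed taper, and CTD and TD-SVRG without projection.

\begin{theorem}\label{thm:torus}
\textbf{(i) ACTD.} Let $\phi_t=\phi(s_t)$ and $r_t=r(s_t)$ with $\phi$ and $r$ real
analytic, and assume (A2) and (A3). There are $C,c_1>0$ such that, for all large
$n$ and every $s_0$, ACTD with $L=1$ satisfies
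\[
\big(\Ea\|F(\bar\theta^{(n)})\|^2\big)^{1/2}\le Ce^{-c_1/h_m}.
\]
For $D=1$ we have $h_m=O(1/m)$ if $\alpha$ is badly approximable. Also, for each
$m$ and $\delta\in(0,1)$, we have $h_m\le3/(2\delta m)$ for all $\alpha$ outside a
set of measure $2\delta$.

\noindent\textbf{(ii) Linear algorithms.} Let $D=d=1$, $\phi\equiv1$ and
$r(s)=c+\sum_{k\ge1}e^{-k}\cos2\pi ks$, and let $s_0$ be uniform. Fix a linear
algorithm, $n\ge1$ and $\delta\in(0,1)$. For all $\alpha$ outside a set of measure
$3\delta$,
\[
\max_{c\in\{0,1\}}\big(\E|F(\hat\theta)|^2\big)^{1/2}\ge
\exp\big(-160\,\delta^{-3}\sqrt n\big).
\]
\end{theorem}
\begin{proof} See Section~\ref{sec:pf-torus}. \end{proof}

\begin{remark}
On the problems in part (ii) we have $\Delta=0$, and the constants in part (i) do
not depend on $\alpha$. So for each large $n$ and for $99\%$ of rotation numbers,
ACTD has error $e^{-\Omega(n)}$, while any given linear algorithm has error
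$e^{-O(\sqrt n)}$.
\end{remark}

\subsection{Finite state spaces}
Let $(s_t)$ be an irreducible chain on a finite set, with transition matrix $P$
and an arbitrary initial state. Let $\phi_t=\phi(s_t)$ and $r_t=r(s_t)$. Here
$\Gamma=0$ holds exactly when the noise is a \emph{coboundary}, that is,
$\xi_t=g(s_{t+1})-g(s_t)$ for some function $g$. Then $g$ takes finitely many
values, which is information that the spectrum does not carry. To use it, we
replace $M$ by the \emph{envelope rule}
\[
M^\circ(y):=\max_{3m\le b\le4m}\ \min_{0\le a\le m}\
\frac1{b-a}\sum_{t=a}^{b-1}y_t .
\]

\begin{theorem}\label{thm:finite}
Assume (A2) and (A3) under the stationary law. Run $n$ epochs of \eqref{eq:actd}
with the envelope rule. Let $\hat\theta_n$ be the projection of the output onto a
fixed ball containing $\theta^*$. There are constants $C,c_1>0$, independent of
$n$, such that the following hold.

\noindent\textbf{(i)} If $\Gamma=0$, then
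$\E\|\hat\theta_n-\theta^*\|^2\le Ce^{-c_1n}$.

\noindent\textbf{(ii)} If $\Gamma\ne0$, then
$\E\|\hat\theta_n-\theta^*\|^2\le C/n$. Moreover, there are transition matrices
$P_n=P+O(n^{-1/2})$, with the same support as $P$, such that every algorithm has
mean squared error at least $c_1/n$ under $P$ or under $P_n$. This holds even if the
algorithm sees the states.
\end{theorem}
\begin{proof} See Section~\ref{sec:pf-finite}. \end{proof}

\section{Convergence proofs}\label{sec:proofs}
The lower bounds use Le Cam's two-point inequality in the following form. If two
laws $Q_0,Q_1$ are at total variation distance at most $1/2$, then for every
estimator $T$ and all targets $a_0,a_1$,
\begin{equation}\label{eq:lecam}
\E_{Q_0}\|T-a_0\|^2+\E_{Q_1}\|T-a_1\|^2\ge\|a_0-a_1\|^2/4 .
\end{equation}
To see this, integrate $\|T-a_0\|^2+\|T-a_1\|^2\ge\|a_0-a_1\|^2/2$ against
$\min(Q_0,Q_1)$.

\subsection{Adaptive centering: Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

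\paragraph{Step 1: The centering rule competes with every filter.}

\begin{lemma}\label{lem:rule}
The value $\kappa_0$ is admissible. Let $\rho:=L/\sqrt m$. For all $y\in\R^n$,
$c\in\R$ and $u\in\R^p$ with $\one\tr u=1$ and $\|u\|\le\rho$,
\[
|M(y)-c|\le(\sqrt2+\sqrt3)\,\rho\,\|Hu-c\one\|+2^{-n}\rms(y).
\]
\end{lemma}
\begin{proof}
For $y=0$ the bound follows from $\rho\sqrt p\ge1$. Let $y\ne0$. Each $y_t$ occurs
at most $p$ times in $H$, so $\|H\|^2\le\kappa_0$. Testing \eqref{eq:ridge} with
the pair $(\one/p,0)$ gives $\kappa_0\|v_{\kappa_0}\|^2\le2\kappa_0/p$. Hence
$\|v_{\kappa_0}\|^2\le1/m$, and $\kappa_0$ is admissible.

Write $e:=\|Hu-c\one\|$ and $e_\kappa:=\|Hv_\kappa-c_\kappa\one\|$. Testing
\eqref{eq:ridge} with $(u,c)$ gives, for every $\kappa>0$,
\begin{equation}\label{eq:compare}
e_\kappa^2+\kappa\|v_\kappa\|^2\le e^2+\kappa\rho^2 .
\end{equation}
The matrix $H$ is symmetric, and both $u$ and $v_\kappa$ sum to one. Therefore
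\[
c_\kappa-c=v_\kappa\tr(Hu-c\one)-u\tr(Hv_\kappa-c_\kappa\one).
\]
The selected $\kappa$ is admissible, so
$|c_\kappa-c|\le\sqrt2\rho e+\rho e_\kappa$. It remains to bound $e_\kappa$.

Suppose that $\kappa/2$ is not admissible. Then \eqref{eq:compare} at $\kappa/2$
gives $\kappa\rho^2\le e^2+\kappa\rho^2/2$, that is, $\kappa\rho^2\le2e^2$. Now
\eqref{eq:compare} at $\kappa$ gives $e_\kappa\le\sqrt3e$.

Otherwise $\kappa=\kappa_J$, and \eqref{eq:compare} gives
$e_\kappa\le e+\rho\sqrt{\kappa_J}$. The extra term contributes
\[
\rho^2\sqrt{\kappa_J}=2\sqrt2L^22^{-J/2}\rms(y)\le2^{-n}\rms(y).\qedhere
\]
\end{proof}

\paragraph{Step 2: The error of the centering term.}
Fix $w\in\W_m(L)$. Let $u$ be the convolution of $w$ with the uniform weights on
$\{0,\dots,m-1\}$, padded with a zero to length $p$. Then $\one\tr u=1$, and
$\|u\|\le L/\sqrt m$ by Young's inequality. The factor $w$ will suppress the
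additive noise, and the uniform factor will suppress the multiplicative noise.

Let $z=\theta-\theta^*$. By \eqref{eq:basic}, for $0\le t<p$,
\[
\sum_{i<p}u_i\big(f_{t+i}(\theta)-F(\theta)\big)
=\frac1m\sum_{j<m}\Big(\sum_{i<m}w_i\xi_{t+j+i}\Big)
-\sum_{i<m}w_i(\bar A_{t+i}-A)z .
\]
By the triangle inequality, the $\ell_2$ norm of this sequence over $t<p$ is at most
$\sqrt{3m}\,([\xi]_w+L\Delta\|z\|)$. Also
$\rms(f_\cdot(\theta))\le\rms(\xi)+2\|z\|$.

Apply Lemma~\ref{lem:rule} to each coordinate, with $c$ the corresponding
coordinate of $F(\theta)$, and take the Euclidean norm over coordinates. Since
$\sqrt3(\sqrt2+\sqrt3)\le6$, we obtain, for all $\theta$,
\begin{equation}\label{eq:center}
\|\hat F(\theta)-F(\theta)\|\le
6L[\xi]_w+2^{-n}\rms(\xi)+\big(6L^2\Delta+2^{1-n}\big)\|\theta-\theta^*\| .
\end{equation}

\paragraph{Step 3: Contraction across epochs.}
The next statement applies to any centering rule.

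\begin{proposition}\label{prop:epoch}
Suppose that $n\ge900/\lambda^2$, that $\|\hat A-A\|\le\lambda/40$, and that
$\|\hat F(\theta)-F(\theta)\|\le\eta+\|F(\theta)\|/5$ for all $\theta$. Then
\[
\big(\Ea\|F(\bar\theta^{(K)})\|^2\big)^{1/2}\le
2^{-K}\|F(\bar\theta^{(0)})\|+\tfrac52\eta .
\]
\end{proposition}
\begin{proof}
Condition on $\bar\theta=\bar\theta^{(k)}$, and let $\|\cdot\|_{L^2}$ denote the
root mean square over the indices of this epoch. Put $\gamma=n^{-1/2}\le\lambda/30$,
$g=\hat F(\bar\theta)$ and $x_j=\theta_j-\bar\theta$. Then \eqref{eq:actd} reads
\begin{equation}\label{eq:inner}
x_0=0,\qquad x_{j+1}=(I-\gamma A_{i_j})x_j+\gamma g .
\end{equation}
For fixed $x$ and a uniform index $i$,
\[
\Ea\|(I-\gamma A_i)x\|^2\le
\big(1-\tfrac{39}{20}\gamma\lambda+4\gamma^2\big)\|x\|^2
\le(1-\gamma\lambda)\|x\|^2 .
\]
Hence $\|x_{j+1}\|_{L^2}\le(1-\gamma\lambda/2)\|x_j\|_{L^2}+\gamma\|g\|$, and so
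$\|x_j\|_{L^2}\le2\|g\|/\lambda$ for all $j$.

Let $\bar x=n^{-1}\sum_{j<n}x_j$. Summing \eqref{eq:inner} gives
\[
g-A\bar x=\frac{x_n}{\gamma n}+\frac1n\sum_{j<n}(A_{i_j}-\hat A)x_j
+(\hat A-A)\bar x .
\]
The terms of the middle sum are martingale differences of $L^2$ norm at most
$2\|x_j\|_{L^2}$. Thus
\[
\|g-A\bar x\|_{L^2}\le\frac{2\|g\|}\lambda
\Big(\frac1{\sqrt n}+\frac2{\sqrt n}+\frac\lambda{40}\Big)\le\frac{\|g\|}4 .
\]
Finally $F(\bar\theta^{(k+1)})=(F(\bar\theta)-g)+(g-A\bar x)$, so
\[
\|F(\bar\theta^{(k+1)})\|_{L^2}
\le\tfrac54\|g-F(\bar\theta)\|+\tfrac14\|F(\bar\theta)\|
\le\tfrac12\|F(\bar\theta)\|+\tfrac54\eta .
\]
Remove the conditioning with Minkowski's inequality and iterate.
\end{proof}

\paragraph{Step 4: Proof of parts (i) and (ii).}
Under $\G$ we have $6L^2\Delta\le3\lambda/20$. Since $\lambda\ge30/\sqrt n$, we also
have $2^{1-n}\le\lambda/20$. By \eqref{eq:basic}, the last term of
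\eqref{eq:center} is therefore at most $\|F(\theta)\|/5$. Part (i) follows from
Proposition~\ref{prop:epoch} with $\eta=6L[\xi]_w+2^{-n}\rms(\xi)$.

For part (ii), take the $w$ that attains $\eps_m(L)$. By stationarity,
$\E[\xi]_w^2=\eps_m(L)^2$ and $\E\rms(\xi)^2=\sigma^2$. Minkowski's inequality gives
the error bound.

The matrix $\hat A$ is the mean of $\bar A_0,\bar A_m,\bar A_{2m},\bar A_{3m}$.
Hence $\E\Delta^2\le2\E\|\bar A_0-A\|^2$, and Markov's inequality bounds
$\Prob(\G^c)$. In the ergodic case, Birkhoff's theorem gives
$\max_{t\le n}\|\sum_{i<t}(A_i-A)\|=o(n)$ almost surely. So $\Delta\to0$.

\paragraph{Step 5: The cost.}
The updates \eqref{eq:actd} cost $O(dn)$ per epoch. Each of the $d$ calls to $M$
solves $O(\log n)$ problems of the form \eqref{eq:ridge}. Eliminating
$c=\one\tr Hv/p$ shows that
\[
v_\kappa=\frac{N^{-1}\one}{\one\tr N^{-1}\one},\qquad
N:=H^2-\frac1p(H\one)(H\one)\tr+\kappa I\succ0 .
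\]
Let $Z$ be the down-shift matrix. We use the following result
\cite{Morf,BA}; see also \cite[Chapter~5]{Pan}. If $N$ is a positive definite
$p\times p$ matrix and a factorization of $N-ZNZ\tr$ of bounded rank is given, then
a linear system in $N$ can be solved in $O(p\log^2p)$ operations.

For $i,j\ge1$,
\[
(H^2)_{ij}-(H^2)_{i-1,j-1}=y_{p-1+i}\,y_{p-1+j}-y_{i-1}\,y_{j-1}.
\]
The first column of $H^2$ and the vector $H\one$ can be computed by the fast Fourier
transform. This gives a factorization of $N-ZNZ\tr$ of rank at most $4+2+1$ in
$O(p\log p)$ operations, and proves part (iii). \qed

\subsection{Optimality: Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
The argument uses the duality between linear estimators and hardest two-point
problems \cite{Donoho}. Let $\Sigma$ be the covariance matrix of
$(\zeta_0,\dots,\zeta_{n-1})$, and put
\[
\Psi(w):=\|\Sigma^{1/2}w\|+\frac\eps\Lambda\|w\|_1,\qquad
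\tau:=\min_{\one\tr w=1}\Psi(w).
\]
The function $\Psi$ is the support function of the compact convex set
\[
S=\{\Sigma^{1/2}a+e:\ \|a\|\le1,\ \|e\|_\infty\le\eps/\Lambda\}.
\]
By homogeneity, $\tau\one\tr w\le\Psi(w)$ for all $w$. Hence $\tau\one\in S$, and we
can write $\tau\one=\Sigma^{1/2}a+e$ with $a$ and $e$ as above.

Compare two inputs: $c=0$ with perturbation $e$, and $c=\tau$ with no perturbation.
Their laws are the images of $\mathcal N(0,I)$ and $\mathcal N(a,I)$ under
$x\mapsto e+\Sigma^{1/2}x$. By Pinsker's inequality their total variation distance
is at most $1/2$. Apply \eqref{eq:lecam} to $T=(1-\beta)\hat\theta$ and use
\eqref{eq:stable}. This gives $\tau^2/4\le(2\eps)^2+\eps^2$, so $\tau\le5\eps$.

The minimizer $w$ therefore satisfies $1\le\|w\|_1\le5\Lambda$ and
$\|\Sigma^{1/2}w\|\le5\eps$. Hence $\eps_n(5\Lambda)\le5\eps$. \qed

\subsection{Derivation of rates: Proof of Theorem~\ref{thm:rates}}\label{sec:pf-rates}
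Let $B_h(z):=h^{-1}\sum_{i<h}z^i$. For $|\omega|\le\pi$,
\begin{equation}\label{eq:box}
|B_h(e^{\ii\omega})|\le\min\{1,\pi/(h|\omega|)\}.
\end{equation}
The coefficients of $B_h^j$ belong to $\W_m(1)$ whenever $j(h-1)<m$.

\paragraph{Part (i).}
For $w\in\W_m(L)$ we have $|W(e^{\ii\omega})-1|\le Lm|\omega|$. By
\eqref{eq:spectral},
\[
\eps_m(L)^2\ge\tfrac14\,\nu\big(\{|\omega|\le1/(2Lm)\}\big)\gtrsim m^{-2a}.
\]
For the upper bound, fix an integer $j>a$ and take $W=B_h^j$ with
$h=\lfloor m/j\rfloor$. Since $\nu$ is finite, $\nu([-x,x])\le Cx^{2a}$ for all
$x>0$. Splitting into dyadic shells and using \eqref{eq:box},
\[
\int|W|^2d\nu\le C(\pi/h)^{2a}\Big(1+\sum_{l\ge0}2^{-2jl}2^{2a(l+1)}\Big)
\lesssim m^{-2a}.
\]

\paragraph{Part (ii).}
Here $\nu(d\omega)=g(\omega)\,d\omega/2\pi$ with
$g(\omega)=\sum_{j\in\mathbb Z}R_je^{-\ii j\omega}$. The function $g$ is real
analytic, nonnegative and not identically zero. So it vanishes at $0$ to some
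finite even order $2k$, and part (i) applies with $a=k+1/2$. Since
$g(0)=\Tr\Gamma$, we have $k=0$ exactly when $\Gamma\ne0$. Next,
\[
g(\omega)=g(0)-\sum_{j\ge1}R_j|1-e^{\ii j\omega}|^2
\le\Tr\Gamma+|1-e^{\ii\omega}|^2\sum_{j\ge1}j^2|R_j| .
\]
Take $W=B_h^2$ with $h=\lceil m/2\rceil$. The squared coefficients of $W$ sum to at
most $1/h$, and those of $(1-z)W$ sum to $2/h^3$. Parseval's identity gives the
stated bound.

\paragraph{Part (iii).}
Let $u_0,u_1,\dots$ be independent with density $\psi^2$, where
$\psi(u)=\cos(\pi u/2)1_{|u|\le1}$. The chain $s_t=(u_t,\dots,u_{t+k})$ is
stationary after $k+1$ steps. With $(\nabla u)_t=u_{t+1}-u_t$, take
$\phi\equiv1$ and
\[
r_t=c+2^{-k-1}(\nabla^ku)_t,\qquad
c\in\{0,c_*\},\qquad c_*:=\frac{2^{-k}n^{-k-1/2}}{2\pi}.
\]
Then $|r_t|\le1$. The spectral density is proportional to
$|1-e^{\ii\omega}|^{2k}$, so the noise has order $k$.

Since $\nabla^k\binom tk=1$, the $n$ rewards are a fixed function of the
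independent variables $u_t+2^{k+1}c\binom tk$, $t<n+k$. At most $n$ of these
binomial coefficients are nonzero, and each is at most $n^k$. For every shift $x$,
\[
\int(\psi(u-x)-\psi(u))^2du\le x^2\int\psi'^2=\pi^2x^2/4 .
\]
The squared Hellinger distance $\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$ is subadditive over
products. Between our two laws it is therefore at most
$\pi^24^kc_*^2n^{2k+1}=1/4$. So the total variation distance is at most $1/2$. By
\eqref{eq:lecam}, one of the two mean squared errors is at least $c_*^2/8$. The
claim follows because $2\pi\sqrt8\le18$.

\paragraph{Part (iv).}
If $\nu((-x,x))=0$, take $h=\lceil2\pi/x\rceil$ and
$W=B_h^{\lfloor m/h\rfloor}$. By \eqref{eq:box}, $|B_h|\le1/2$ on the support of
$\nu$. This gives the first claim.

For the second, let $g\,d\omega/2\pi$ be the absolutely continuous part of $\nu$.
By the Kolmogorov--Szeg\H{o} theorem \cite{GS}, a scalar stationary process has
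positive prediction error exactly when the logarithm of its spectral density is
integrable. As $\nu$ is the sum of the spectral measures of the coordinates,
$\log g$ is integrable.

Let $w\in\W_m(L)$ and $W^*(z)=z^{m-1}W(1/z)$, so that $|W^*|=|W|$ on the unit
circle. Fix $\varrho\in(0,1)$. For $|z|=\varrho$, let $\Pi_z$ be harmonic measure
on the circle seen from $z$. Subharmonicity and Jensen's inequality give
\[
\log|W^*(z)|^2\le\int\log|W|^2\,d\Pi_z
\le\log\int|W|^2g\,d\Pi_z-\int\log g\,d\Pi_z .
\]
The density of $\Pi_z$ is bounded in terms of $\varrho$. Hence
$|W^*(z)|^2\le C_\varrho\int|W|^2d\nu$, with $C_\varrho$ independent of $m$ and
$w$. The maximum principle for $W$ on $|z|\le1/\varrho$ now yields
\[
1=|W(1)|^2\le C_\varrho\,\varrho^{-2m}\int|W|^2d\nu .
\]
So $\liminf\eps_m(L)^{1/m}\ge\varrho$ for every $\varrho<1$. Since
$\eps_m(L)\le\sigma$, the claim follows. \qed

\subsection{Deterministic dynamics: Proof of Theorem~\ref{thm:torus}}\label{sec:pf-torus}

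\paragraph{Step 1: Weights that annihilate the low harmonics.}
We use a standard construction of positive quadrature rules; compare \cite{MNW}.
Let $h=h_m$ and $Q=\lfloor1/(16Dh)\rfloor$. We claim that some $w\in\W_m(1)$
satisfies $\sum_iw_iV(i\alpha)=0$ for every real trigonometric polynomial $V$ with
mean zero and frequencies in $[-Q,Q]^D$.

If not, the separation theorem gives such a $V$ with $V(i\alpha)>0$ for all $i<m$.
Every $s$ is within distance $h$ of one of these points. Taylor's formula
therefore bounds the negative part of $V$:
\[
V_-(s)\le\sum_{j\ne0}\frac{h^{|j|}}{j!}\,|\partial^jV(s)|,
\]
where $j$ runs over multi-indices. Integrate, and use Bernstein's inequality
$\|\partial^jV\|_{L^1}\le(2\pi Q)^{|j|}\|V\|_{L^1}$. Since $V$ has mean zero,
\[
\tfrac12\|V\|_{L^1}=\int V_-\le(e^{2\pi DQh}-1)\|V\|_{L^1}
\le(e^{\pi/8}-1)\|V\|_{L^1}.
\]
This is impossible, because $V\ne0$ and $e^{\pi/8}<3/2$.

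\paragraph{Step 2: The bound for ACTD.}
We have $\xi_t=G(s_t)$ for a real analytic function $G$ with mean zero. Its Fourier
coefficients $\hat G(k)$ decay exponentially. With $w$ from Step~1, for every $s$,
\[
\Big\|\sum_iw_iG(s+i\alpha)\Big\|\le\sum_{\|k\|_\infty>Q}\|\hat G(k)\|
\le Ce^{-c_1/h_m}.
\]
The rotation is uniquely ergodic, so $\Delta\to0$ uniformly in $s_0$. Now apply
Theorem~\ref{thm:main}(i). The terms of order $2^{-n}$ can be absorbed, after
decreasing $c_1$, because $h_m\ge1/(2m)$.

\paragraph{Step 3: Gaps of an orbit on the circle.}
Let $D=1$ and let $\ell\ge1$ be an integer. By Dirichlet's theorem there is a
reduced fraction $b/q$ with $q\le\ell$ and $|\alpha-b/q|\le1/(q\ell)$. For
$0\le i\le q$, the point $i\alpha$ is within $1/\ell$ of $ib/q$. So each of the sets
$\{i\alpha:0\le i<\ell\}$ and $\{i\alpha:1\le i\le\ell\}$ comes within
$1/(2q)+1/\ell\le3/(2q)$ of every point of the circle.

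If $\alpha$ is badly approximable, then $|\alpha-b/q|\gtrsim q^{-2}$, and hence
$q\gtrsim\ell$. In general, the $\alpha$ that admit such a fraction with
$q\le\delta\ell$ form a set of measure at most
$\sum_{q\le\delta\ell}q\cdot2/(q\ell)\le2\delta$. Taking $\ell=m$ completes
part (i).

\paragraph{Step 4: The bound for linear algorithms.}
By Jensen's inequality we may replace $(a,w)$ by its mean. Then
\begin{equation}\label{eq:linear}
\E|F(\hat\theta)|^2=\big(c(1-W(1))-a\big)^2
+\frac12\sum_{k\ge1}e^{-2k}|W(e^{2\pi\ii k\alpha})|^2 .
\end{equation}
If $|W(1)|<1/2$, the first term is at least $1/16$ for $c=0$ or for $c=1$, and we
are done.

Otherwise, let $|W|$ attain its maximum on the unit circle at
$z_0=e^{2\pi\ii x_0}$, so that $|W(z_0)|\ge1/2$. Put $U(z)=W(z_0z)/W(z_0)$. On the
unit disc $|U|\le1$, and $|U'|\le n$ by Bernstein's inequality. Since $U(1)=1$, we
get $|U(\varrho)|\ge1/2$ at $\varrho=1-1/(2n)$. By subharmonicity,
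\[
\int_{-1/2}^{1/2}\frac{1-\varrho^2}{|e^{2\pi\ii x}-\varrho|^2}\,
\log\frac1{|U(e^{2\pi\ii x})|}\,dx\le\log2 .
\]
(Related estimates on short arcs appear in \cite{BE}.) The integrand is
nonnegative.

Set $\ell=\lceil\sqrt n\rceil$, $\varsigma=3/(2\delta\ell)\ge1/n$ and
$T=153\,\delta^{-3}\sqrt n$. For $|x|\le\varsigma$ we have
$|e^{2\pi\ii x}-\varrho|\le7\varsigma$, so the kernel is at least
$1/(98n\varsigma^2)$. Hence the set
\[
E:=\{x\in\Tor:\ |x|\le\varsigma,\ |U(e^{2\pi\ii x})|\le e^{-T}\}
\]
has measure at most $68n\varsigma^2/T\le\delta/\ell$.

Each map $\alpha\mapsto k\alpha-x_0$ preserves Lebesgue measure. So, outside a set
of $\alpha$ of measure $\delta$, none of the points $k\alpha-x_0$ with
$1\le k\le\ell$ lies in $E$. By Step~3, outside a further set of measure $2\delta$,
one of them lies within $\varsigma$ of $0$. For that $k$ we have
$|W(e^{2\pi\ii k\alpha})|\ge e^{-T}/2$. By \eqref{eq:linear}, the root mean squared
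error is at least $e^{-\ell-T}/\sqrt8\ge\exp(-160\,\delta^{-3}\sqrt n)$. \qed

\subsection{Finite state spaces: Proof of Theorem~\ref{thm:finite}}\label{sec:pf-finite}

\paragraph{Step 1: Martingale decomposition.}
Write $\xi_t=\xi(s_t,s_{t+1})$. The noise has stationary mean zero, so the Poisson
equation $(Pg-g)(s)=\sum_{s'}P(s,s')\xi(s,s')$ has a solution $g$. Thus
\begin{equation}\label{eq:poisson}
\xi(s,s')=\chi(s,s')+g(s')-g(s),\qquad\sum_{s'}P(s,s')\chi(s,s')=0 .
\end{equation}
It follows that $\Gamma$ is the stationary mean of $\chi\chi\tr$. So $\Gamma=0$
exactly when $\chi$ vanishes on all possible transitions.

Let $\G^\circ$ be the event that every state occurs both among $s_0,\dots,s_m$ and
among $s_{3m},\dots,s_{4m}$, and that
\[
\sqrt d\,\max_{t\le n}\Big\|\sum_{i<t}(A_i-A)\Big\|\le\lambda m/10 .
\]
The entries of $A_t-A$ have decompositions like \eqref{eq:poisson}. Azuma's
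inequality and the geometric tails of hitting times therefore give
$1-\Prob(\G^\circ)\le Ce^{-c_1n}$. On $\G^\circ$ we have
$\|\hat A-A\|\le\lambda/40$.

\paragraph{Step 2: The envelope rule removes a coboundary.}
Consider a scalar sequence $y_t=c+g_0(s_{t+1})-g_0(s_t)+x_t$, and let
$X=\max_{t\le n}|\sum_{i<t}x_i|$. In the definition of $M^\circ$ we have
$b-a\ge2m$. So the average of $y$ over $a\le t<b$ differs from
$c+(g_0(s_b)-g_0(s_a))/(b-a)$ by at most $X/m$.

On $\G^\circ$, a maximizer of $g_0$ is visited at some time $a^*\le m$ and at some
time $b^*\in[3m,4m]$. Choosing $a=a^*$ shows that $M^\circ(y)\le c+X/m$. Choosing
$b=b^*$ shows that $M^\circ(y)\ge c-X/m$.

Apply this to each coordinate of
$f_t(\theta)=F(\theta)+\xi_t-(A_t-A)(\theta-\theta^*)$, using \eqref{eq:poisson}. On
$\G^\circ$ we obtain, for all $\theta$,
\[
\|\hat F(\theta)-F(\theta)\|\le\eta+\frac{\|F(\theta)\|}{10},\qquad
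\eta:=\frac{\sqrt d}{m}\max_{t\le n}\Big\|\sum_{i<t}\chi(s_i,s_{i+1})\Big\| .
\]
If $\Gamma=0$, then $\eta=0$. In general $\E\eta^2=O(1/n)$, by Doob's inequality.
Apply Proposition~\ref{prop:epoch} and \eqref{eq:basic} on $\G^\circ$. The
projection does not increase the error. It also keeps the error bounded off
$\G^\circ$ and for $n<900/\lambda^2$. This proves both upper bounds.

\paragraph{Step 3: The lower bound.}
Suppose that $\Gamma\ne0$. Let $\chi_1$ be a coordinate of $\chi$ that is nonzero on
some possible transition. Put $\tau=1/(2\|\chi_1\|_\infty\sqrt n)$ and
\[
P_n(s,s'):=P(s,s')\big(1+\tau\chi_1(s,s')\big).
\]
By \eqref{eq:poisson}, $P_n$ is a transition matrix with the same support as $P$.
From a common initial state, the Kullback--Leibler divergence between the laws of
$n$ transitions is at most $n\tau^2\|\chi_1\|_\infty^2=1/4$. Their total variation
distance is therefore below $1/2$.

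Let $\pi_n$, $F_n$ and $\theta_n^*$ be the stationary law, mean update and fixed
point under $P_n$. Coboundaries have mean zero under every stationary law. So the
chosen coordinate of $F_n(\theta^*)$ equals
\[
\tau\sum_{s,s'}\pi_n(s)P(s,s')\chi_1(s,s')^2\gtrsim n^{-1/2}.
\]
By \eqref{eq:basic},
$\|\theta_n^*-\theta^*\|\ge\|F_n(\theta^*)\|/2\gtrsim n^{-1/2}$. Now apply
\eqref{eq:lecam}. \qed

\section{Examples}\label{sec:examples}
Both examples are worked out by hand. They have $\phi\equiv1$, so LSTD estimates
$(1-\beta)\theta^*$ by the sample mean of the rewards.

\paragraph{Example 1.}
Let $u_t$ be independent fair bits, $s_t=(u_t,u_{t+1})$ and
$r_t=c+u_{t+1}-u_t$. The error of LSTD is $(u_n-u_0)/n$, which has order $1/n$. The
best weights are proportional to $(i+1)(m-i)$, and
$\eps_m(1)^2=3/(m(m+1)(m+2))$. ACTD therefore has error $O(n^{-3/2})$. The envelope
rule returns the exact mean with probability at least $1-2^{-m}$. If the bits are
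replaced by the continuous variables of Section~\ref{sec:pf-rates}, ACTD keeps the
rate $n^{-3/2}$, and no algorithm can improve on it.

\paragraph{Example 2.}
Take the reward of Theorem~\ref{thm:torus}(ii), with $\alpha$ the golden mean. By
\eqref{eq:linear}, the error of LSTD is at least a constant times
$|\sin\pi n\alpha|/n$. The golden mean is badly approximable, so the error of ACTD
is $e^{-\Omega(n)}$. The algorithm and its settings are the same as in Example~1.

\section{Conclusions}
The speed of centered TD(0) is set by the accuracy of its centering term. A
centering term fitted to the data matches the best weighted average of the noise
on every stationary ergodic trajectory. Up to constants that depend on the
stability level, this is the best guarantee that a stable algorithm can give in
terms of the noise spectrum. The exponential convergence sought in \cite{KP} is
attainable on finite chains exactly when the noise is a coboundary, and it is
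attainable on most analytic limit cycles. Fast mixing alone does not provide it.

The results have three limitations. When $\Gamma\ne0$, our bound loses a constant
factor relative to the asymptotically efficient estimators. ACTD stores the
trajectory and uses one epoch per bit of accuracy. The exponential rate on finite
chains needs a separate centering rule. We do not know whether the floor can be
reached in one pass with $O(d\,\mathrm{polylog}\,n)$ memory.

\end{document}
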